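# Global convergence and sharp rates for resampling of random Fourier features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive random Fourier feature methods improve their frequencies by alternating least squares fits, resampling and random walk steps. The known convergence theorem for resampling treats one step from a nearly optimal distribution and bounds the error with $K$ nodes by $O(K^{-1})$. This work proves convergence of the whole iteration, started from zero frequencies and run without a cutoff. For periodic functions with Fourier coefficients of order $|n|^{-\ell}$, $\ell>d$, the generalization error has the exact order $K^{-2+d/\ell}$. To reach it, order $K^{1/\ell}$ iterations are necessary and sufficient, and the regularized loss is then asymptotically equal to its global minimum. Resampling with a small power of the amplitudes attains the best $K$-term rate. The analysis also covers anisotropic decay, noisy data and, with heavy-tailed steps, spectra with arbitrary gaps.

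## 1. Introduction to iterated resampling

Training both layers of a shallow network is a non-convex problem. The random Fourier feature method [14] draws the frequencies $\nu_k$ of the network
$$\beta(x)=\sum_{k=1}^K\hat\beta_ke^{\mathrm i\nu_k\cdot x}$$
at random and optimizes only the amplitudes. With an infinite amount of data from a function $f$, it minimizes
$$\mathcal L(\beta):=\mathcal R(\beta)+\lambda\sum_{k=1}^K|\hat\beta_k|^2,\qquad \mathcal R(\beta):=\mathbb E_x|\beta(x)-f(x)|^2. \tag{1.1}$$
The Monte Carlo bound for this loss is smallest for the sampling distribution $p_*:=|\hat f|/\|\hat f\|_1$, where it equals $(1+\lambda)C_*/K$ with $C_*:=\|\hat f\|_1^2$. Resampling methods try to find $p_*$ from the computed amplitudes.

Huang, Kammonen, Pandey, Sandberg, von Schwerin, Szepessy and Tempone [8, Theorem 4.5] analyze one resampling step for periodic $f$ with
$$c|n|^{-\ell}\le|\hat f_n|\le C|n|^{-\ell},\qquad n\in\mathbb Z^d\setminus\{0\},\quad \ell>d. \tag{1.2}$$
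They assume that the initial distribution $p$ already satisfies $|\hat f|\le C''p$, and they use an amplitude cutoff tuned to $\ell$. For the resampled network $\alpha$ they obtain
$$\mathbb E\mathcal R(\alpha)\le\mathbb E\mathcal L(\alpha)\le\frac{(1+\lambda)C_*}{K}\Big(1+O\big(K^{-\frac{1-d/\ell}{12-4d/\ell}}\big)\Big). \tag{1.3}$$
As their main open problems they name a precise treatment of the iteration with random walk steps and of anisotropic decay. They also leave open how to reach the smallest possible error, which has order $K^{1-2\ell/d}$.

This work addresses these three problems. Assume (1.2), start with all frequencies at zero, and use Gaussian steps of any fixed size, any fixed $\lambda>0$ and no cutoff. We prove that after $N$ iterations, with $CK^{1/\ell}\le N\le e^{cK}$,
$$\mathbb E\mathcal R(\alpha)\asymp K^{-2+d/\ell},\qquad \mathbb E\mathcal L(\alpha)=\frac{\lambda C_*}{K}\Big(1+O\big(K^{-(1-d/\ell)}\big)\Big). \tag{1.4}$$
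No choice of $K$ lattice frequencies improves the constant $\lambda C_*$, and $o(K^{1/\ell})$ iterations do not give the error rate in (1.4). A change of the resampling exponent gives the rate $K^{1-2\ell/d}$. With $J$ noisy data points we obtain $(\log J/J)^{1-d/(2\ell)}$, where [8] has $J^{-1/2}$.

The proofs rest on four ideas:

1. bound the error of each amplitude by the occupation numbers of nearby frequencies;
2. compare the spreading of the frequencies with oriented percolation;
3. use the multiplicities of the frequencies to remove the Monte Carlo term from the loss;
4. show that regularization makes frequencies supported only by noise die out.

### 1.1. Formulation of the least squares problem

We use the torus $\mathbb R^d/(2\pi\mathbb Z)^d$ with normalized Lebesgue measure. Other periods follow by scaling. Throughout,
$$f(x)=\sum_{n\in\mathbb Z^d}\hat f_ne^{\mathrm in\cdot x},\qquad 0<\|\hat f\|_1<\infty,$$
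all frequencies lie in $\mathbb Z^d$, and $x$ has a $C^\infty$ density $\rho$ with $0<\rho_-\le\rho\le\rho_+$. This includes the uniform density, which is the case used in the proof of (1.3); see [8, (4.4)].

The notation $J=\infty$ means that the amplitudes minimize (1.1). For $J<\infty$, the term $\mathcal R$ in the minimization is replaced by $J^{-1}\sum_{j=1}^J|\beta(x_j)-y_j|^2$, where $y_j=f(x_j)+\xi_j$. The points $x_j$ are independent with density $\rho$. The noise variables $\xi_j$ are real, i.i.d., independent of the points, centered and of finite variance. We allow $\lambda=0$ and then take the minimizer of least norm.

Write
$$m_n:=\#\{k:\nu_k=n\},\qquad \Lambda:=\{n:m_n\ge1\},\qquad b_n:=\sum_{k:\nu_k=n}\hat\beta_k .$$
As observed in [8], convexity forces equal frequencies to have equal amplitudes. The penalty is therefore $\lambda\sum_{n\in\Lambda}|b_n|^2/m_n$. Parseval's identity gives
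$$\rho_-\|b-\hat f\|_2^2\le\mathcal R(\beta)\le\rho_+\|b-\hat f\|_2^2. \tag{1.5}$$

Products and inequalities of sequences are pointwise, $*$ is convolution, $\mathbf 1_0$ is the unit mass at zero, and $B(n,r)$ is a closed ball in $\mathbb Z^d$. Positive constants $c,C$ may depend on $d,f,\rho$ and on the parameters $\gamma,\theta$ below. They do not depend on $K,N,J$, nor on $\lambda$ unless it is said to be fixed.

### 1.2. The random walk and resampling procedure

**Algorithm 1.** Choose a step distribution $\gamma$ on $\mathbb Z^d$ and an exponent $0<\theta\le1$. Set $\bar p^0=\mathbf 1_0$.

- For $t=1,\dots,N$:
  - draw $K$ independent frequencies from $\bar p^{t-1}$;
  - add to each an independent step with law $\gamma$;
  - solve the least squares problem to obtain $b^t$;
  - set $Z_t=\sum_n|b^t_n|^\theta$ and $\bar p^t=|b^t|^\theta/Z_t$, or $\bar p^t=\mathbf 1_0$ if $Z_t=0$.
- Draw $K$ independent frequencies from $\bar p^N$ and return the least squares solution $\alpha$.

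We count the output as iteration $N+1$. Given the past, the frequencies of iteration $t$ are independent with law $p^t$, where
$$p^t=\gamma*\bar p^{t-1}\quad(t\le N),\qquad p^{N+1}=\bar p^N .$$
Except in Theorem 6.1, $\gamma$ is the law of an $\mathcal N(0,\delta^2I)$ vector rounded to the nearest lattice point, for any fixed $\delta>0$. For $\theta=1$, node $k$ is resampled with probability proportional to $|\hat\beta_k|$. Algorithm 1 is then the lattice algorithm [8, Algorithm 2], with exact solves of the least squares problem above and without the cutoff procedure.

### 1.3. Paper structure and previous results

Section 2 estimates the amplitudes for given frequencies. Section 3 proves the main result, Theorem 3.3, and Section 4 gives matching lower bounds. Section 5 treats finite noisy data. Section 6 removes all lower bounds on $|\hat f|$ by using heavy-tailed steps.

Sampling guided by the amplitudes was introduced in [10], with a power of the amplitudes in a Metropolis test. The combination of resampling and random walks is from [11]. The closest convergence result is (1.3). Welper [16] shows that minimizers of a modified mean field loss give sampling densities with squared error of Monte Carlo order. Faster rates are known for sampling distributions matched in advance to a smoothness class; see Bach [2] and Ming and Yu [13]. Here the iteration has to find the relevant frequencies itself.

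Adaptive Galerkin methods reach best $K$-term rates by marking large residual coefficients [3, 4], and [12] studies adaptive least squares on growing index sets. Algorithm 1 makes no such search of the residual. Several tools below are classical. Lemma 2.1 uses the decay of inverse matrices, due to Jaffard [9] and exploited in [3], which we prove by the conjugation of Combes and Thomas [5]. Lemma 3.5 is the standard contour bound for oriented percolation [7]. The quantity $\mathcal E_2$ below is the ideal risk of Donoho and Johnstone [6], and Assumption 3.1 resembles the staircase property of [1].

The non-periodic problem is not treated here, and the constants are not uniform in the dimension.

## 2. The amplitude error for given frequencies

### 2.1. A pointwise error estimate

Let $G$ be convolution with $\hat\rho$, so that $\rho_-\le G\le\rho_+$ on $\ell^2$. For $J=\infty$ the normal equations are
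$$\big(G(b-\hat f)\big)_n+\frac{\lambda}{m_n}b_n=\zeta_n,\qquad n\in\Lambda, \tag{2.1}$$
with $\zeta=0$. For $J<\infty$ we take (2.1) as the definition of $\zeta$, extended by zero. Define the *deficit*
$$u_n:=\frac{\lambda}{\lambda+m_n}\quad(n\in\Lambda),\qquad u_n:=1\quad(n\notin\Lambda).$$

**Lemma 2.1 (Amplitude error).** *There is a sequence $\kappa\ge\mathbf 1_0$, depending only on $\rho$ and decaying faster than every power, such that for all frequencies and all $\lambda\ge0$*
$$|b-\hat f|\le\kappa*\big(u|\hat f|+(1-u)|\zeta|\big). \tag{2.2}$$
*If $\rho\equiv1$, then $\kappa=\mathbf 1_0$.*

*Proof.* Put $e=b-\hat f$ and $g=-u\hat f+(1-u)\zeta$. Equation (2.1) and the condition $b=0$ off $\Lambda$ combine to
$$(1-u)Ge+ue=g\quad\text{on }\mathbb Z^d .$$
Hence $z=e-g$ vanishes off $\Lambda$. On $\Lambda$ it solves
$$Hz=-(G-I)g,\qquad H:=(\hat\rho_{n-j})_{n,j\in\Lambda}+\operatorname{diag}(\lambda/m_n)\ge\rho_- .$$

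Fix $s>0$ and $j\in\Lambda$, and let $W$ be diagonal with entries $w_n=(1+\epsilon|n-j|)^s$. Since $|w_n/w_{n'}-1|\le(1+\epsilon|n-n'|)^s-1$, we have
$$\|WHW^{-1}-H\|\le\sum_n|\hat\rho_n|\big((1+\epsilon|n|)^s-1\big)\le\rho_-/2$$
for a small $\epsilon$ that depends only on $s$ and $\rho$. Thus $\|WH^{-1}W^{-1}\|\le2/\rho_-$, and
$$|(H^{-1})_{nj}|\le\frac2{\rho_-}(1+\epsilon|n-j|)^{-s}.$$
Denote the infimum of the right side over $s$ by $\kappa'_{n-j}$. Then $\kappa=\mathbf 1_0+\kappa'*|\hat\rho-\mathbf 1_0|$ has the stated properties. ∎

Define
$$S:=\max_{|Y|\le K}\sum_{n\in Y}|\hat f_n|^\theta\ \ge\ \|\hat f\|_\infty^\theta .$$
For $J=\infty$, Lemma 2.1, the bound $|\Lambda|\le K$ and the subadditivity of $h\mapsto h^\theta$ give
$$|b|\le2\kappa*|\hat f|,\qquad\|b\|_1\le C,\qquad\sum_n|b_n|^\theta\le CS. \tag{2.3}$$

### 2.2. Occupation numbers

Suppose the frequencies are independent with law $p$, and $Kp_j\ge x>0$ for all $j$ in a finite set $Y$. The sum $\sum_{j\in Y}m_j$ is binomial with mean at least $x|Y|$, so Chernoff's inequality yields
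$$\mathbb P(m_j<x/2\text{ for all }j\in Y)\le e^{-x|Y|/8}. \tag{2.4}$$
If $m_j\ge x/2$, then $u_j\le2\lambda/x$. Therefore
$$\mathbb E u_j^2\le4\lambda^2/x^2+e^{-x/8}. \tag{2.5}$$

The size of the coefficients that can be resolved is described by
$$T(Z):=(Z/K)^{1/\theta}+\lambda Z/K .$$
Indeed, $e^{-c'x}\le Cx^{-1/\theta}$ for each fixed $c'>0$, and so
$$0<h\le C,\quad x\ge cKh^\theta/Z\qquad\Longrightarrow\qquad h\lambda/x+he^{-c'x}\le CT(Z). \tag{2.6}$$

## 3. Finite number of nodes and the resampling iterations

We first state the condition on $\hat f$, then the main theorem, and then the lemmas that prove it.

### 3.1. Assumptions on $\hat f$

A walk with short steps needs a route to each large coefficient.

**Assumption 3.1 (Connected spectrum).** There are $A,r\ge1$, $s\ge0$ and $n_0\in\mathbb Z^d$ with the following property. For each $n$ with $\hat f_n\ne0$ there is a chain of distinct lattice points $n_0,n_1,\dots,n_I$ such that, for all $i$,

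1. $|n_i-n_{i-1}|\le r$, $\;|n-n_I|\le r$ and $|\hat f_{n_i}|\ge|\hat f_n|/A$;
2. if $\rho$ is not constant, then $|\hat f_j|\le A(1+|j-n_i|)^s|\hat f_{n_i}|$ for all $j\in\mathbb Z^d$.

Let $D(\tau)$ be the least nonnegative integer such that every $n$ with $|\hat f_n|\ge\tau$ has a chain with $I\le D(\tau)$. The errors will be expressed by
$$\mathcal E_1(\tau):=\sum_n\min(|\hat f_n|,\tau),\qquad\mathcal E_2(\tau):=\sum_n\min(|\hat f_n|,\tau)^2 .$$
Note that $\mathcal E_2(\tau)\le\tau\mathcal E_1(\tau)=o(\tau)$ as $\tau\to0$. To obtain explicit rates we use the condition
$$\#\{n:|\hat f_n|>h\}\le Ch^{-\sigma}\quad\text{for all }h>0,\qquad 0<\sigma<1. \tag{3.1}$$
Integration over $h$ then gives $\mathcal E_i(\tau)\le C\tau^{i-\sigma}$. For $\theta<\sigma$, (3.1) also gives $S\le CK^{1-\theta/\sigma}$.

**Remark 3.2 (Isotropic and anisotropic decay).** Let $P_i$ be the projections of an orthogonal decomposition of $\mathbb R^d$, with ranks $d_i$. Suppose
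$$|\hat f_n|\asymp F(n):=\prod_i(1+|P_in|)^{-\ell_i},\qquad\ell_i>d_i .$$
The function $F$ decreases along rays, and $F(x)\le(1+|x-y|)^{\sum\ell_i}F(y)$. Assumption 3.1 follows by rounding the segment $[0,n]$ to the lattice and erasing loops. If $\sigma=\max_id_i/\ell_i$ is attained only once, (3.1) follows by integrating first over the corresponding subspace.

The same argument applies to (1.2), with the origin replaced by a unit vector. In that case $\sigma=d/\ell$ and $D(\tau)\le C\tau^{-1/\ell}$.

### 3.2. The generalization error for the iterated method

**Theorem 3.3.** *Let $J=\infty$, $\lambda\ge0$ and $0<\theta\le1$, and let $f$ satisfy Assumption 3.1. Suppose*
$$\tau\ge T(S),\qquad D(\tau)+2\le N\le e^{cK/S}.$$
*Then the output of Algorithm 1 satisfies*
$$\mathbb E\mathcal R(\alpha)\le C\mathcal E_2(\tau). \tag{3.2}$$
*If $\theta=1$, then also*
$$\mathbb E\|\bar p^N-p_*\|_1\le C\mathcal E_1(\tau) \tag{3.3}$$
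*and*
$$\frac{\lambda C_*}K-C\tau\mathcal E_1(\tau)\le\inf_\beta\mathcal L(\beta)\le\mathbb E\mathcal L(\alpha)\le\frac{\lambda C_*}K+C\tau\mathcal E_1(\tau), \tag{3.4}$$
*where the infimum is over all choices of $K$ lattice frequencies and amplitudes.*

**Corollary 3.4.** *Assume in addition (3.1), and consider one of the settings*

- **(a)** $\theta=1$, $\lambda\ge0$ *and* $\tau:=(1+\lambda)/K$;
- **(b)** $\theta<\sigma$, $0\le\lambda\le K^{-1/\sigma}$ *and* $\tau:=K^{-1/\sigma}$.

*Then $\mathbb E\mathcal R(\alpha)\le C\tau^{2-\sigma}$ for $D(\tau)+2\le N\le\exp(K^c)$.*

The corollary follows by applying the theorem with $C\tau\ge T(S)$. For bounded $K$ it is trivial by (2.3).

Under (1.2), setting (a) and (3.4) give (1.4), except for the lower bound on $\mathbb E\mathcal R$, which is in Section 4. Setting (b) gives the best $K$-term rate $K^{1-2\ell/d}$, without a logarithmic loss. In neither setting does the algorithm use the directions of anisotropy.

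Three lemmas prepare the proof of the theorem.

**Lemma 3.5 (Contour bound).** *Let $\mathcal F\subset\mathbb N_0^2$ be random, with $\mathbb P(F\subset\mathcal F)\le\epsilon^{|F|}$ for every finite $F$. Let $\mathcal C$ be the set of points reached from $(0,0)$ by north and east steps along paths that avoid $\mathcal F$. Then $\mathbb P(\mathcal C\text{ is finite})\le6^4\epsilon$.*

*Proof.* We may assume $\epsilon\le6^{-4}$. The set $\mathcal C$ is empty with probability at most $\epsilon$.

If it is finite and nonempty, center a unit square at each of its points. The outer boundary of their union is a closed polygon of some length $L\ge4$ that contains the west edge of the square at $(0,0)$. There are at most $3^L$ such polygons. Half of the edges face north or east, and the point outside each of these edges belongs to $\mathcal F$. A point is counted at most twice, so the polygon determines at least $L/4$ points of $\mathcal F$. The total probability is at most
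$$\epsilon+\sum_{L\ge4}(3\epsilon^{1/4})^L\le163\,\epsilon .\qquad∎$$

We say that $n$ is *captured* at time $t$ if $|b^t_n|\ge|\hat f_n|/2$. Let $\mathcal A_t$ be the event that $n_0$ is captured at all times $1,\dots,t$. The next lemma allows perturbed amplitudes, for later use with finite data.

**Lemma 3.6 (Spreading of the frequencies).** *Let Assumption 3.1 hold. Suppose there are numbers $\bar Z\ge\|\hat f\|_\infty^\theta$ and $\eta\ge0$ such that, in every iteration and for every outcome,*
$$Z_t\le\bar Z,\qquad|b^t-\hat f|\le\kappa*(u^t|\hat f|)+\eta. \tag{3.5}$$
*Let $\tau\ge T(\bar Z)+\eta$ and $N\le e^{cK/\bar Z}$. If $\tau\le c$, then*
$$\mathbb P(\mathcal A_N^c)\le C\tau^2. \tag{3.6}$$
*If $N\ge D(\tau)+2$, then*
$$\mathbb E\big(u_n^N|\hat f_n|\big)^2\le C\min(|\hat f_n|,\tau)^2\qquad\text{for all }n. \tag{3.7}$$

*Proof.* *Step 1: two local implications.* Choose $r_0$ large and $\epsilon_0$ small so that
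$$\epsilon_0\sum_j\kappa_jA(1+|j|)^s+\sum_{|j|>r_0}\kappa_jA(1+|j|)^s\le\tfrac14 ,$$
and put $M=|B(0,r_0)|$. By (3.5) and part 2 of the assumption, every chain point satisfies
$$u^t\le\epsilon_0\text{ on }B(n_i,r_0),\quad\eta\le|\hat f_{n_i}|/4\quad\Longrightarrow\quad n_i\text{ is captured at time }t. \tag{3.8}$$
For constant $\rho$ this holds because $\kappa=\mathbf 1_0$.

Define
$$\gamma_*=\min\{\gamma_j:|j|\le r_0+2r+|n_0|\}>0,\qquad x(h)=\gamma_*K(h/2)^\theta/\bar Z .$$
For $2\le t\le N$ we have $p^t_j\ge\gamma_{j-n'}\bar p^{t-1}_{n'}$. Hence
$$n'\text{ captured at time }t-1,\quad|\hat f_{n'}|\ge h\quad\Longrightarrow\quad Kp^t\ge x(h)\text{ on }B(n',r_0+2r). \tag{3.9}$$

*Step 2: the point $n_0$.* Put $x_0=x(|\hat f_{n_0}|)$. For small $\tau$ we have $\eta\le|\hat f_{n_0}|/4$ and, by (2.6), $2\lambda/x_0\le\epsilon_0$.

The bound $Kp^t\ge x_0$ holds on $B(n_0,r_0)$ for $t=1$, because $p^1=\gamma$. By (3.9) it holds on $\mathcal A_{t-1}$ for later $t$. Thus (2.4) and (3.8) give
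$$\mathbb P(\mathcal A_N^c)\le NMe^{-x_0/8}.$$
Choose $c$ in the bound on $N$ so that $N\le e^{x_0/16}$. Then (2.6) yields (3.6).

*Step 3: faults along a chain.* Since $u\le1$, it suffices to prove (3.7) when $|\hat f_n|\ge C_0\tau$ for a large constant $C_0$. Take a chain for $n$ with $I\le D(\tau)$, and put $x=x(|\hat f_n|/A)$. For large $C_0$, Step 2 applies, $\eta\le|\hat f_{n_i}|/4$ for all $i$, and $2\lambda/x\le\epsilon_0$.

Call a pair $(j,t)$ *starved* if $Kp^t_j\ge x$ and $m^t_j<x/2$. Applying (2.4) conditionally, one iteration at a time, shows that $y$ given pairs are all starved with probability at most $e^{-xy/8}$.

For $1\le i\le I$ and $2\le t\le N$, call $(i,t)$ a *fault* if $(j,t)$ is starved for some $j\in B(n_i,r_0)$. For a set $F$ of faults there are at most $M^{|F|}$ ways to choose these starved pairs. Each choice contains at least $|F|/M$ different pairs, because the chain points are distinct. Therefore
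$$\mathbb P(\text{all points of }F\text{ are faults})\le\epsilon^{|F|},\qquad\epsilon:=Me^{-x/(8M)}. \tag{3.10}$$

*Step 4: comparison with percolation.* Set $n_i=n_0$ for $i<0$, and call $(i,t)$ *bad* if $n_i$ is not captured at time $t$. Let $i\ge1$ and $t\ge2$. By (3.8) and (3.9), if $(i,t)$ is bad and is not a fault, then both $(i-1,t-1)$ and $(i-2,t-1)$ are bad.

Map $\mathbb N_0^2$ injectively by
$$(a,a')\mapsto(I-a-2a',\;N-1-a-a'),$$
and let $\mathcal F$ be the preimage of the faults. Suppose $\mathcal A_N$ holds and $(I,N-1)$ is bad. On $\mathcal A_N$ a bad point has $i\ge1$. For an image point this implies $a+a'\le I-1$, and hence $t\ge N-I\ge2$. Induction along paths now shows that every point of $\mathcal C$ has a bad image. In particular $\mathcal C$ is finite.

By Lemma 3.5, (3.10) and (3.6), the point $n_I$ is therefore captured at time $N-1$ except with probability $6^4\epsilon+C\tau^2$. When it is captured, (3.9) gives $Kp^N_n\ge x$. So (2.5) implies
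$$\mathbb E(u^N_n)^2\le4\lambda^2/x^2+e^{-x/8}+6^4Me^{-x/(8M)}+C\tau^2 .$$
Multiply by $|\hat f_n|^2$ and use (2.6) to obtain (3.7). ∎

**Lemma 3.7 (The last resampling).** *If $Z_N\le\bar Z$ and $\|b^N\|_1\le C$ for every outcome, and $\tau\ge T(\bar Z)$, then*
$$\mathbb E\|u^{N+1}\hat f\|_2^2\le C\mathcal E_2(\tau)+C\,\mathbb E\|b^N-\hat f\|_2^2. \tag{3.11}$$
*If $J=\infty$, $\tau\ge T(S)$ and (3.7) holds, then (3.2) holds. For $\theta=1$, so do (3.3) and the upper bound in (3.4).*

*Proof.* Write $b=b^N$ and $e=b-\hat f$, and let $m,u$ refer to iteration $N+1$. Since $K\bar p^N_n\ge K|b_n|^\theta/\bar Z$, the bounds (2.5), (2.6) and $u\le1$ give
$$\mathbb E\big[\|ub\|_2^2\,\big|\,b\big]\le C\sum_n\min(|b_n|,\tau)^2\le C\mathcal E_2(\tau)+C\|e\|_2^2. \tag{3.12}$$
Together with $u|\hat f|\le u|b|+|e|$, this proves (3.11).

Now let $J=\infty$. By (2.3) we can take $\bar Z=CS$, which changes $\tau$ only by a constant factor. Lemma 2.1, Young's inequality and (3.7) give
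$$\mathbb E\|e\|_2^2\le C\mathcal E_2(\tau),\qquad\mathbb E\|e\|_1\le C\mathcal E_1(\tau). \tag{3.13}$$
Lemma 2.1 and (1.5) also give $\mathcal R(\alpha)\le C\|u\hat f\|_2^2$, so (3.2) follows from (3.11).

Let $\theta=1$. Then $\|\bar p^N-p_*\|_1\le2\|e\|_1/\|\hat f\|_1$, which proves (3.3). To bound the loss, compare $\alpha$ with the network on the same frequencies whose summed amplitudes are
$$a_n=b_n\frac{m_n}{m_n+1},$$
divided equally among the copies of $n$. The binomial distribution satisfies $\mathbb E[(m_n+1)^{-1}\mid b]\le1/(K\bar p^N_n)$. The conditional mean of the penalty is thus at most
$$\lambda\sum_{n:\,b_n\ne0}\frac{|b_n|^2}{K\bar p^N_n}=\frac\lambda K\|b\|_1^2\le\frac{\lambda C_*}K+C\tau\|e\|_1 ,$$
where we used (2.3) and $\lambda/K\le C\tau$.

The approximation error of this network is at most $C\|e\|_2^2+C\|b/(m+1)\|_2^2$. Since $1/(m+1)$ is the deficit for $\lambda=1$, the bound (3.12) applies to the last term. Now (3.13) and $\mathcal E_2\le\tau\mathcal E_1$ give the upper bound in (3.4). ∎

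*Proof of Theorem 3.3.* By (2.2) and (2.3), Lemma 3.6 applies with $\eta=0$, $\bar Z=CS$ and $\tau$ enlarged by a constant factor. Lemma 3.7 then gives everything except the lower bound in (3.4).

Consider any network with $K$ lattice frequencies and summed amplitudes $b$. Put $e=b-\hat f$ and $\mu=\lambda/K\le C\tau$. Cauchy's inequality and convexity of the square give
$$\lambda\sum_k|\hat\beta_k|^2\ge\mu\|b\|_1^2\ge\mu C_*-2\mu\|\hat f\|_1\sum_n\big(|\hat f_n|-|b_n|\big).$$
Since $|\hat f_n|-|b_n|\le\min(|e_n|,|\hat f_n|)$, we obtain from (1.5)
$$\mathcal L(\beta)-\mu C_*\ge\sum_n\Big(\rho_-|e_n|^2-2\mu\|\hat f\|_1\min(|e_n|,|\hat f_n|)\Big)\ge-C\sum_n\min\big(\mu^2,\mu|\hat f_n|\big).$$
The last sum is at most $C\tau\mathcal E_1(\tau)$. ∎

**Remark 3.8 (One step from a good distribution).** Let $J=\infty$, $\theta=1$ and $N=1$. Replace $p^1$ by a distribution $p$ with $|\hat f|\le C''p$, as in [8]. Then (2.5) and (2.6), with $x=K|\hat f_n|/C''$, give (3.7) for $\tau=T(S)$. So (3.2)–(3.4) hold after a single resampling, with constants depending also on $C''$. This needs neither a cutoff, nor (1.2), nor Assumption 3.1.

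## 4. Sharpness of the rates and of the number of iterations

**Theorem 4.1.** *Assume (1.2) and $J=\infty$. Let $\theta=1$, let $\lambda\ge0$ be fixed, and let $K$ be large.*

1. *For $1\le N\le e^{cK}$ we have $\mathbb E\mathcal R(\alpha)\ge cK^{-2+d/\ell}$.*
2. *If $N=o(K^{1/\ell})$, then $K^{2-d/\ell}\,\mathbb E\mathcal R(\alpha)\to\infty$.*
3. *Every network with $K$ lattice frequencies has $\mathcal R\ge cK^{1-2\ell/d}$.*

*Proof.* All parts use $\mathcal R\ge\rho_-\sum_{n\notin\Lambda}|\hat f_n|^2$. Part 3 follows because $B(0,CK^{1/d})$ contains at least $K$ nonzero points outside $\Lambda$.

By (3.6), $\mathbb P(\mathcal A_N)\to1$. On $\mathcal A_t$ we have $Z_t\ge c$, so (2.3) and the decay of $\kappa$ give
$$\bar p^t_n\le C(1+|n|)^{-\ell}. \tag{4.1}$$
On $\mathcal A_N$, each $n$ with $|n|\ge CK^{1/\ell}$ is therefore missing from the output with conditional probability at least $1/2$. Summing $|\hat f_n|^2$ over these points proves part 1.

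For part 2, fix $\epsilon>0$ and put
$$R=\epsilon K^{1/\ell},\qquad W_t=\sum_{n\in\Lambda_t}e^{|n|},\qquad\Gamma=\sum_j\gamma_je^{|j|}<\infty .$$
We have $\mathbb EW_1\le\Gamma K$. On $\mathcal A_t$, the distribution $\bar p^t$ is supported in $\Lambda_t$. Splitting at $|n|=R$ and using (4.1), we get for $t<N$
$$\mathbb E[W_{t+1}\mid\text{past}]\le\Gamma K\sum_n\bar p^t_ne^{|n|}\le\Gamma\big(Ke^R+C\epsilon^{-\ell}W_t\big).$$
Hence $\mathbb E[W_N\mathbf 1_{\mathcal A_N}]\le C_\epsilon^NKe^R$. Markov's inequality gives
$$\mathbb P\big(\mathcal A_N,\ \Lambda_N\not\subset B(0,2R)\big)\le C_\epsilon^NKe^{-R}\to0 .$$
With probability tending to one, all output frequencies thus lie in $B(0,2R)$. It follows that
$$\liminf_{K\to\infty}K^{2-d/\ell}\,\mathbb E\mathcal R(\alpha)\ge c\,\epsilon^{d-2\ell},$$
with $c$ independent of $\epsilon$. Let $\epsilon\to0$. ∎

## 5. Finite number of nodes $K$ and finite amount of data $J$

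In this section the same $J$ noisy data points are used in every iteration.

**Theorem 5.1.** *Let Assumption 3.1 and (3.1) hold, let $\theta,\lambda,\tau$ be as in setting (a) or (b) of Corollary 3.4, and fix $a\ge1$. There is $C_0$ such that, if*
$$\tau\ge C_0\sqrt{\log J/J},\qquad K,N\le J^a,\qquad D(\tau)+2\le N\le\exp(K^c),$$
*then*
$$\mathbb E[\mathcal R(\alpha)\mathbf 1_{\mathcal G}]\le C\tau^{2-\sigma}$$
*for an event $\mathcal G$ whose probability tends to one as $J\to\infty$. If the noise is sub-Gaussian and $\lambda\ge J^{-a}$, the indicator can be omitted. The constants may also depend on $a$ and on the noise law.*

Under (1.2), the choice $\tau\asymp\sqrt{\log J/J}$ gives the rate $(\log J/J)^{1-d/(2\ell)}$. For Gaussian noise this is minimax optimal up to the logarithm. Indeed, there are order $J^{d/(2\ell)}$ pairs $\pm n$ with $|n|\asymp J^{1/(2\ell)}$. Changing the sign of $\hat f$ on one pair preserves (1.2), moves $f$ a squared distance of order $1/J$, and changes the law of the data by a bounded Kullback–Leibler divergence. Assouad's lemma [15] then gives the lower bound $cJ^{-1+d/(2\ell)}$.

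*Proof.* *Step 1: the data.* Put $\varepsilon=C_1\sqrt{\log J/J}$ and $R=J^{a+1}$. Let $\mathcal D$ be the event that, for all $|n|\le2R$,
$$\Big|\frac1J\sum_je^{-\mathrm in\cdot x_j}-\hat\rho_n\Big|\le\varepsilon,\qquad\Big|\frac1J\sum_jy_je^{-\mathrm in\cdot x_j}-(G\hat f)_n\Big|\le\varepsilon. \tag{5.1}$$
The terms without noise are averages of bounded centered variables. Hoeffding's inequality and a union bound over the polynomially many $n$ control them. Split the noise term as
$$\frac1J\sum_j\xi_j\big(e^{-\mathrm in\cdot x_j}-\hat\rho_n\big)+\frac{\hat\rho_n}J\sum_j\xi_j .$$
Hoeffding's inequality applies to the first sum conditionally on the noise, and $J^{-1}\sum_j\xi_j^2\le C$ with probability tending to one. Chebyshev's inequality controls the second sum for all $n$ at once. Thus $\mathbb P(\mathcal D)\to1$ for large $C_1$. Let $\mathcal G$ be the event that $\mathcal D$ holds and no random walk step is longer than $J$. The second condition fails with probability at most $CJ^{2a}e^{-cJ^2}$.

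For sub-Gaussian noise, all summands in (5.1) are sub-Gaussian. A large $C_1$ then gives $\mathbb P(\mathcal G^c)\le CJ^{-4a-2}$. Comparison with the zero network shows that $\lambda\sum_k|\hat\alpha_k|^2\le J^{-1}\sum_j|y_j|^2$. For $\lambda\ge J^{-a}$ this gives $\mathbb E[\mathcal R(\alpha)^2]\le CJ^{4a}$. Cauchy's inequality yields $\mathbb E[\mathcal R(\alpha)\mathbf 1_{\mathcal G^c}]\le C/J\le C\tau^{2-\sigma}$. It therefore suffices to prove the bound on $\mathcal G$.

Fix data in $\mathcal D$. For the analysis, use the amplitudes for $J=\infty$ in any iteration that has a frequency outside $B(0,R)$. This changes nothing on $\mathcal G$, and we estimate the modified process.

*Step 2: the amplitudes.* The empirical normal equations and (5.1) give (2.1) with $|\zeta|\le\varepsilon(1+\|b\|_1)$. Since $1-u_n\le\min\big(1,m_n/(1+\lambda)\big)$,
$$V:=\sum_n(1-u_n)\le\frac K{1+\lambda}\le\frac1\tau .$$
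Lemma 2.1 yields $\|b\|_1\le C+\|\kappa\|_1(\varepsilon/\tau)(1+\|b\|_1)$, and $\varepsilon/\tau\le C_1/C_0$. For large $C_0$ we conclude that
$$\|b\|_1\le C,\qquad|b-\hat f|\le\kappa*(u|\hat f|)+C\varepsilon\,\kappa*(1-u), \tag{5.2}$$
with constants independent of $C_0$. This proves the claim if $\tau\ge c$, so assume that $\tau$ is small.

By (5.2), condition (3.5) holds with $\eta=C\varepsilon$. We can take $\bar Z=C$ in setting (a). In setting (b), $Z_t\le CS+CK\varepsilon^\theta$, so we can take $\bar Z=CK^{1-\theta/\sigma}$. In both cases $T(\bar Z)+\eta\le C\tau$. Moreover, (5.2) implies
$$\|b^t-\hat f\|_2^2\le C\|u^t\hat f\|_2^2+C\varepsilon^2V_t .$$
Use this for $t=N$ and $t=N+1$, together with (3.7) and (3.11), to obtain
$$\mathbb E\mathcal R(\alpha)\le C\tau^{2-\sigma}+C\tau^2\,\mathbb E[V_N+V_{N+1}]. \tag{5.3}$$

*Step 3: the effective number of frequencies.* It remains to show $\mathbb EV_t\le C\tau^{-\sigma}$. In setting (b) this is the bound $V_t\le K$. In setting (a), Jensen's inequality gives
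$$\mathbb E[V_{t+1}\mid\text{past}]\le\sum_n\min(1,p^{t+1}_n/\tau).$$
On $\mathcal A_t$ we have $Z_t\ge c$, so (5.2) gives
$$\bar p^t\le C\kappa*|\hat f|+C\varepsilon\,\kappa*(1-u^t).$$
For any fixed rapidly decaying $w\ge0$, (3.1) implies
$$\sum_n\min\big(1,(w*|\hat f|)_n/\tau\big)\le\sum_j\sum_n\min\big(1,w_j|\hat f_n|/\tau\big)\le C\sum_j(w_j/\tau)^\sigma\le C\tau^{-\sigma}.$$
Take $w=C\gamma*\kappa$, or $w=C\kappa$ in the last step. Then $v_t:=\mathbb E[V_t\mathbf 1_{\mathcal A_{t-1}}]$ satisfies
$$v_1\le\sum_n(\gamma_n/\tau)^\sigma,\qquad v_{t+1}\le C\tau^{-\sigma}+C(\varepsilon/\tau)v_t .$$
For large $C_0$ the coefficient of $v_t$ is at most $1/2$, and so $v_t\le C\tau^{-\sigma}$. By (3.6) and $V_t\le1/\tau$, the event $\mathcal A_N^c$ contributes at most $C\tau$ to $\mathbb EV_t$. Inserting these bounds in (5.3) completes the proof. ∎

## 6. Other spectra and heavy-tailed steps

Gaussian steps require some connectedness of the spectrum. Take $d=1$ and $\rho\equiv1$, with $\hat f_n=n^{-\ell}$ for $n=1,2,4,\dots$ and $\hat f_n=0$ otherwise. For $J=\infty$, only powers of two, or zero, are ever resampled. If $N$ is polynomial in $K$, all steps are shorter than $C\sqrt{\log K}$ with probability tending to one. Longer gaps are then never crossed, and $\mathcal R(\alpha)\ge c(\log K)^{-\ell}$.

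Heavy-tailed steps, such as rounded Cauchy vectors, remove this obstruction at the cost of a logarithm.

**Theorem 6.1.** *Let $J=\infty$ and $0\le\lambda\le\lambda_0$. Suppose that, for some $s,\ell>0$,*
$$\gamma_n\ge c(1+|n|)^{-s},\qquad|\hat f_n|\le C(1+|n|)^{-\ell}.$$
*There is $a_0$ such that, for $K\ge3$, $a\ge a_0$ and $K^{a_0}\le N\le K^a$, the conclusions of Theorem 3.3 hold with $\tau=T(S\log K)$. The constants may also depend on $a$ and $\lambda_0$. Assumption 3.1 is not required.*

Under (3.1), both rates in Corollary 3.4 are thus attained up to powers of $\log K$, whatever the gaps in the spectrum.

*Proof.* Lemma 3.7 and the lower bound in (3.4) do not use Assumption 3.1, so it suffices to prove (3.7). We may assume that $K$ is large and $\tau$ is small. Note that $\tau\ge cK^{-1/\theta}$. Choose $r_0$ with $\sum_{|j|>r_0}\kappa_j\le1/8$.

*Step 1: one frequency detects a large coefficient.* We find $r_1$, $0<c_0\le1/2$ and, for each $n$, a nonrandom point $n'\in B(n,r_1)$ such that
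$$|\hat f_n|>h,\quad\|u\hat f\|_\infty\le2h,\quad n'\in\Lambda\quad\Longrightarrow\quad\max_{B(n,r_1)}|b|\ge c_0h. \tag{6.1}$$
Let $\tilde\rho$ be the sequence of Fourier coefficients of $1/\rho$, and put $\omega=\sum_{|j|>r_1/2}(|\hat\rho_j|+|\tilde\rho_j|)$. Let $g$ be the restriction of $\hat f$ to $B(n,r_1)$, and let $n'$ maximize $|Gg|$ on $B(n,r_1/2)$.

Suppose the hypotheses in (6.1) hold and the conclusion fails. Lemma 2.1 gives $\|e\|_\infty\le Ch$ for $e=b-\hat f$, and hence $\|g\|_\infty\le Ch$. The sequence $e+g$ equals $b$ on $B(n,r_1)$ and equals $e$ elsewhere. The normal equation at $n'$ therefore gives
$$|(Gg)_{n'}|\le|(Ge)_{n'}|+|(G(e+g))_{n'}|\le(\lambda_0+\|\hat\rho\|_1)c_0h+C\omega h .$$
Since $g=\tilde\rho*Gg$,
$$|\hat f_n|\le\|\tilde\rho\|_1|(Gg)_{n'}|+C\omega h\le C(c_0+\omega)h ,$$
with $C$ independent of $c_0$ and $r_1$. For small $c_0$ and large $r_1$ this contradicts $|\hat f_n|>h$.

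*Step 2: large amplitudes keep their neighbors occupied.* Let $\mathcal S$ be the event that $m^t_j\ge Kp^t_j/2$ whenever $t\le N$ and $Kp^t_j\ge C_2\log K$. There are at most $K$ such points $j$ in each iteration. For large $C_2$, (2.4) gives
$$\mathbb P(\mathcal S^c)\le K^{a+1-C_2/8}\le C\tau^2 .$$
We work on $\mathcal S$. Let $t<N$ and $C_0\tau\le h\le\|\hat f\|_\infty$, with $C_0$ large. Then
$$|b^t_{j'}|\ge c_0h,\quad|j-j'|\le r_0+r_1,\quad|\hat f_j|\le2h\quad\Longrightarrow\quad u^{t+1}_j|\hat f_j|\le C_1\tau. \tag{6.2}$$
Indeed, $Kp^{t+1}_j\ge cKh^\theta/S\ge C_2\log K$, so $u_j^{t+1}\le2\lambda/(Kp_j^{t+1})$ and (2.6) applies. The constant $C_1$ does not depend on $C_0$, and we also take $C_0\ge4\|\kappa\|_1C_1$.

*Step 3: levels.* Put $h_i=2^{-i}\|\hat f\|_\infty$ for $0\le i\le I$, where $I\le C\log K$ is the last index with $h_I\ge C_0\tau$. Let $Q_i(t)$ be the statement that all $n$ with $|\hat f_n|>h_i$ are captured at time $t$.

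Assume $Q_{i-1}(t)$. Applying (6.2) with $j'=j$ and $h=|\hat f_j|$ gives $u_j^{t+1}|\hat f_j|\le C_1\tau$ whenever $|\hat f_j|>2h_i$. Hence
$$\|u^{t+1}\hat f\|_\infty\le2h_i. \tag{6.3}$$
Suppose in addition that $|\hat f_n|>h_i$ and $\max_{B(n,r_1)}|b^t|\ge c_0h_i$. Then (6.2) with $h=h_i$ extends the bound $u^{t+1}|\hat f|\le C_1\tau$ to all of $B(n,r_0)$. By Lemma 2.1,
$$|b^{t+1}_n-\hat f_n|\le\|\kappa\|_1C_1\tau+h_i/4\le h_i/2, \tag{6.4}$$
so $n$ is captured at time $t+1$. In particular, such a point stays captured once it is captured, and $Q_i(t)$ implies $Q_i(t+1)$.

The statement $Q_1(1)$ holds as well. Only finitely many $n$ have $|\hat f_n|>h_1$, and $Kp^1=K\gamma\ge cK$ on their balls $B(n,r_0)$. There $u^1\le C/K$, while $|\hat f|\le2h_1$ everywhere. The estimate (6.4) therefore applies at time $1$ for large $K$.

*Step 4: waiting times.* By Step 3, a largest coefficient of $f$ is captured at all times $t\le N$. Combine this with $Z_t\le CK$, $\tau\ge cK^{-1/\theta}$ and the assumed bounds on $\gamma$ and $\hat f$. We obtain an integer $a_1$, independent of $a$, such that at most $K^{a_1}$ points $n$ have $|\hat f_n|>\tau$, and each of them satisfies $p^t_{n'}\ge K^{-a_1}$ for $2\le t\le N$.

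Take $a_0=a_1+2$, and divide the times $2,3,\dots$ into blocks of length $K^{a_1+1}$. The first $2I$ blocks end before time $N$. By successive conditioning, the probability that $\mathcal S$ holds and one of the points $n'$ is unoccupied throughout one of these blocks is at most
$$2IK^{a_1}e^{-K}\le C\tau^2 .$$

Exclude this event, and suppose $Q_{i-1}$ holds just before a block. For each $n$ with $|\hat f_n|>h_i$, the point $n'$ is occupied at some time in that block. By (6.3), (6.1) and (6.4), $n$ is captured from the next time on. Thus $Q_i$ holds by the end of the following block.

By induction $Q_I(N-1)$ holds, and (6.3) gives $\|u^N\hat f\|_\infty\le2h_I\le4C_0\tau$. The excluded events have total probability at most $C\tau^2$, and $u\le1$ always. This proves (3.7). ∎
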